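\documentclass[runningheads]{llncs}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb}
\usepackage{xspace}
\usepackage{hyperref}

\newcommand{\OLOP}{\texttt{OLOP}\xspace}
\newcommand{\KLOLOP}{\texttt{KL-OLOP}\xspace}
\newcommand{\II}{\mathcal{I}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\eqdef}{\overset{\mathrm{def}}{=}}
\newcommand{\ax}{\mathsf{x}}
\newcommand{\ay}{\mathsf{y}}

\begin{document}

\title{A Short Analysis of Open-Loop Optimistic Planning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study the choice of an action in a discounted Markov Decision Process from a limited number of simulated action sequences. For this problem, Leurent and Maillard bounded the simple regret of their \KLOLOP algorithm in terms of the branching factor of near-optimal sequences, by adapting a layered induction of Bubeck and Munos. We prove the same bound with a union bound and a direct count: an episode that leaves the near-optimal tree is charged to one of its under-sampled prefixes. The only outside tools are the inequalities of Chernoff--Hoeffding and Pinsker, and both regimes of the bound are treated at once. The same count applies to \OLOP and to the more aggressive tuning of \KLOLOP that its authors recommend in practice.
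\end{abstract}

\section{Introduction}

An agent controls a \emph{Markov Decision Process} (MDP) with a set $A$ of $K$ actions, rewards in $[0,1]$ and a discount factor $\gamma\in(0,1)$. It does not know the transition and reward kernels, but it may call a \emph{generative model} $n$ times before committing to an action. In \emph{open-loop} planning, it compares fixed sequences of actions, which do not react to the states met along the way.

For deterministic systems, Hren and Munos \cite{Hren2008} showed that the cost of optimistic planning is governed by the number of near-optimal sequences at each depth. Bubeck and Munos \cite{Bubeck2010} obtained a stochastic counterpart with \emph{Open-Loop Optimistic Planning} (\OLOP). Leurent and Maillard \cite{Leurent2019} then equipped \OLOP with the Kullback-Leibler confidence bounds of \cite{Cappe2013}, and proved that the resulting \KLOLOP has the same rates. Their proof, which follows that of \cite{Bubeck2010}, has seven lemmas. It bounds the number of visits to the nodes at which sequences cease to be near-optimal. To do so, it sorts these nodes into a doubly indexed family of sets according to depth and visit count, and controls the size of each set by an induction over ancestors that involves stopping times. We know of no other proof for either algorithm. Among related planners, \texttt{PlaT$\gamma$POOS} \cite{Bartlett2019} recovers the rates of \OLOP with a different sampling rule, and \texttt{MDP-GapE} \cite{Jonsson2020} has gap-dependent guarantees in the fixed-confidence setting.

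\paragraph{Contributions} We give a shorter proof of the main theorem of \cite{Leurent2019}.
\begin{itemize}
\item We replace the induction by a single count (Lemma~\ref{lem:count}). An episode that leaves the near-optimal tree has an under-sampled prefix whose parent is near-optimal. There are few such prefixes, and each can only be visited a limited number of times while under-sampled.
\item As a by-product, we obtain the same rates for \texttt{KL-OLOP}(1), a variant that is left without a guarantee in \cite{Leurent2019}.
\item We settle a discrepancy in \cite{Leurent2019} between the recommendation that is analysed and the one that is printed in the pseudo-code. The theorem holds for the former and is false for the latter.
\end{itemize}

Several ingredients are borrowed. Charging a bad round to one under-sampled component is a standard device for combinatorial bandits, used by Gai, Krishnamachari and Jain \cite{Gai2012} and by Chen et al.\ \cite{Chen2016}. The first exit from the near-optimal tree, the inequality \eqref{eq:excess} it leads to, and sample sizes proportional to $\gamma^{2t}$ at depth $t$ all come from \cite{Bubeck2010}; see Lemmas 3 and 5 of \cite{Leurent2019}. Such sample sizes are also built into the algorithm of \cite{Bartlett2019}. Our observation is that charging makes the rest of the earlier analysis unnecessary.

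Section~\ref{sec:algo} recalls the algorithm, Section~\ref{sec:complexity} states the theorem, and Section~\ref{sec:proof} contains its whole proof. The two side results are proved in the Supplementary Material.

\subsubsection{Notations}
We keep the notations of \cite{Bubeck2010,Leurent2019}. A sequence $a\in A^h$ has prefixes $a_{1:t}$ for $0\le t\le h$, with $a_{1:0}=\emptyset$. When $a$ is executed from the current state, its last reward has mean $\mu(a)$. Writing $aA^\infty$ for the set of infinite continuations of $a$, we let
\[
V(a)\eqdef\sup_{b\in aA^\infty}\sum_{t\ge1}\gamma^t\mu(b_{1:t}),\qquad V\eqdef V(\emptyset),\qquad \eps_h\eqdef\frac{\gamma^{h+1}}{1-\gamma}\quad(h\in\mathbb{Z}).
\]
It follows from the definition that $V(a)=\max_{b\in A}V(ab)$ and that, for $a\in A^h$,
\begin{equation}\label{eq:sandwich}
\sum_{t=1}^h\gamma^t\mu(a_{1:t})\;\le\;V(a)\;\le\;\sum_{t=1}^h\gamma^t\mu(a_{1:t})+\eps_h.
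\end{equation}
The \emph{simple regret} of the recommended action $a(n)$ is $r_n\eqdef V-V(a(n))\le\eps_0$.

\section{Kullback-Leibler Open-Loop Optimistic Planning}
\label{sec:algo}

\subsection{General structure}

\KLOLOP runs $M$ episodes of length $L=\lceil\log M/(2\log1/\gamma)\rceil$, with $M$ as large as the constraint $ML\le n$ allows. We take $n$ large enough that $M\ge3$. Episode $m$ selects a sequence $a^m\in A^L$ and then simulates it from the current state with fresh randomness.

We call \emph{node} a sequence of length between $1$ and $L$. For a node $a\in A^h$, let $T_a(m)$ be the number of sequences among $a^1,\dots,a^m$ that start with $a$, and let $\hat\mu_a(m)$ be the average of the $h$-th rewards of these episodes. With the Bernoulli divergence and the threshold
\[
d(p,q)\eqdef p\log\frac pq+(1-p)\log\frac{1-p}{1-q},\qquad f\eqdef2\log M+2\log\log M,
\]
the algorithm computes
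\begin{align*}
U^\mu_a(m)&\eqdef\max\{q\in[0,1]:T_a(m)\,d(\hat\mu_a(m),q)\le f\},\\
U_a(m)&\eqdef\sum_{t=1}^h\gamma^tU^\mu_{a_{1:t}}(m)+\eps_h,
\end{align*}
where $U^\mu_a(m)=1$ if $T_a(m)=0$. For $a\in A^L$, it sets
\[
B_a(m)\eqdef\min_{1\le h\le L}U_{a_{1:h}}(m).
\]
The sequence $a^m$ is any maximiser of $B_a(m-1)$ over $a\in A^L$.

\subsection{The recommended action}

After the last episode, the algorithm recommends a most played first action:
\begin{equation}\label{eq:reco}
a(n)\in\operatorname*{arg\,max}_{a\in A}T_a(M).
\end{equation}
This is the rule analysed in \cite{Leurent2019}: the problem posed there is to select an action, and the proof of Lemma 2 there starts from \eqref{eq:reco} and its consequence $T_{a(n)}(M)\ge M/K$. The last line of Algorithm 1 in \cite{Leurent2019}, however, has $A^L$ in place of $A$. That reading admits no vanishing regret bound.

\begin{proposition}[Most played sequence]\label{prop:counter}
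There is a deterministic MDP with two actions in which, for all large $n$ and however ties are broken, the sequence $a\in A^L$ most played by \KLOLOP satisfies $V-V(a)=0.4$.
\end{proposition}

\section{Sample complexity}
\label{sec:complexity}

The near-optimal sequences of length $h\ge0$ and their branching factor are
\[
\II_h\eqdef\{a\in A^h:V-V(a)\le2\eps_h\},\qquad\kappa_2\eqdef\limsup_{h\to\infty}|\II_h|^{1/h}.
\]
In particular, $\II_0=\{\emptyset\}$. The notation $\widetilde O$ hides powers of $\log n$ and factors that do not depend on $n$.

\begin{theorem}[Leurent and Maillard \cite{Leurent2019}]\label{thm:regret}
For every $\kappa'>\kappa_2$, the simple regret of \KLOLOP satisfies
\[
\EE\,r_n=\begin{cases}
\widetilde O\Bigl(n^{-\frac{\log1/\gamma}{\log\kappa'}}\Bigr)&\text{if }\gamma\sqrt{\kappa'}>1,\\[4pt]
\widetilde O\bigl(n^{-1/2}\bigr)&\text{if }\gamma\sqrt{\kappa'}\le1.
\end{cases}
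\]
\end{theorem}

The count in our proof does not depend on the form of the confidence bounds, which gives the following extension. In \OLOP, one uses $U^\mu_a(m)=\hat\mu_a(m)+\sqrt{2\log M/T_a(m)}$, and $+\infty$ at unvisited nodes; this case is the result of \cite{Bubeck2010}. In \texttt{KL-OLOP}(1), one uses $f=\log M$.

\begin{proposition}[Other confidence bounds]\label{prop:other}
The rates of Theorem~\ref{thm:regret} hold for \OLOP, and for \KLOLOP with any threshold such that $\frac12\log M\le f=O(\log M)$.
\end{proposition}

\section{Proof of Theorem \ref{thm:regret}}
\label{sec:proof}

We merge the two cases by setting
\[
\rho\eqdef\max(\kappa',\gamma^{-2}),\qquad\alpha\eqdef\frac{\log1/\gamma}{\log\rho}\le\frac12 .
\]
Then $\gamma=\rho^{-\alpha}$, and the claim is that $\EE\,r_n=\widetilde O(n^{-\alpha})$. As $\rho>\kappa_2$, there is a constant $C\ge1$ such that $|\II_h|\le C\rho^h$ for all $h\ge0$. We fix a sequence $a^*\in A^L$ all of whose prefixes have value $V$, and we let
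\[
g\eqdef f+L\log K,\qquad\Lambda\eqdef3CKgL^3 .
\]

We use Pinsker's inequality $d(p,q)\ge2(p-q)^2$, and the Chernoff--Hoeffding inequality \cite[Theorem 1]{Hoeffding1963} applied to both tails: if $\hat\mu$ is the average of $k$ i.i.d.\ variables in $[0,1]$ with mean $\mu$, then
\begin{equation}\label{eq:chernoff}
\PP\bigl(k\,d(\hat\mu,\mu)>x\bigr)\le2e^{-x}\qquad\text{for all }x>0.
\end{equation}

\begin{lemma}[Confidence bounds]\label{lem:confidence}
With probability at least $1-4L/M$, we have for all $0\le m\le M$ and all nodes $b$:
\begin{gather}
B_{a^*}(m)\ge V,\tag{Optimism}\label{eq:opt}\\
U^\mu_b(m)-\mu(b)\le\sqrt{2g/T_b(m)},\tag{Accuracy}\label{eq:acc}
\end{gather}
where the square root is $+\infty$ if $T_b(m)=0$.
\end{lemma}

\begin{proof}
Each sequence is selected before it is simulated. Hence the successive rewards observed at a given node $b$, completed by independent draws to a list of length $M$, are i.i.d.\ with mean $\mu(b)$. Let $\hat\mu_{b,k}$ be the average of the first $k$ of them. Consider the event that, for all $1\le k\le M$,
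\begin{equation}\label{eq:event}
k\,d(\hat\mu_{b,k},\mu(b))\le
\begin{cases}
f&\text{for every node $b$ that is a prefix of }a^*,\\
g&\text{for every node }b.
\end{cases}
\end{equation}
There are at most $LK^L$ nodes, so by \eqref{eq:chernoff} this event fails with probability at most
\[
2LMe^{-f}+2LK^LMe^{-g}=4LMe^{-f}\le4L/M.
\]

By the first line of \eqref{eq:event}, $U^\mu_b(m)\ge\mu(b)$ along $a^*$. Then \eqref{eq:sandwich} gives $U_{a^*_{1:h}}(m)\ge V(a^*_{1:h})=V$ for every $h$, which is \eqref{eq:opt}. If $T_b(m)=k\ge1$, Pinsker's inequality gives $U^\mu_b(m)-\hat\mu_{b,k}\le\sqrt{f/(2k)}$ and, by the second line, $\hat\mu_{b,k}-\mu(b)\le\sqrt{g/(2k)}$. Since $f\le g$, adding these gives \eqref{eq:acc}.
\qed
\end{proof}

\begin{lemma}[Number of sub-optimal episodes]\label{lem:count}
Assume \eqref{eq:opt} and \eqref{eq:acc}, and let $1\le H\le L$. Then at most $\Lambda\rho^H$ episodes $m$ have $a^m_{1:H}\notin\II_H$.
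\end{lemma}

\begin{proof}
Take such an episode, write $a=a^m$, and let $h\le H$ be the first depth at which $a_{1:h}\notin\II_h$. All bounds below are evaluated at time $m-1$. By \eqref{eq:opt} and the sampling rule on the one hand, and by \eqref{eq:sandwich} on the other,
\[
U_{a_{1:h}}\ge B_a\ge B_{a^*}\ge V
\qquad\text{and}\qquad
\sum_{t=1}^h\gamma^t\mu(a_{1:t})\le V(a_{1:h})<V-2\eps_h.
\]
Subtracting, we get
\begin{equation}\label{eq:excess}
\sum_{t=1}^h\gamma^t\bigl(U^\mu_{a_{1:t}}-\mu(a_{1:t})\bigr)>\eps_h\ge\gamma^{H+1}.
\end{equation}
Some term of this sum, say the $t$-th, exceeds $\gamma^{H+1}/L$. We \emph{charge} the episode to the node $b=a_{1:t}$. By \eqref{eq:acc},
\[
T_b(m-1)<2gL^2\gamma^{-2(H+1-t)}\le2gL^2\rho^{H+1-t}.
\]

Every episode charged to $b$ increases $T_b$ by one. A node of depth $t$ is therefore charged at most $\lceil2gL^2\rho^{H+1-t}\rceil\le3gL^2\rho^{H+1-t}$ times. Moreover, the parent $a_{1:t-1}$ of a charged node lies in $\II_{t-1}$, by minimality of $h$. So at most $K|\II_{t-1}|\le KC\rho^{t-1}$ nodes of depth $t$ are ever charged, and the total number of charges is at most
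\[
\sum_{t=1}^HKC\rho^{t-1}\cdot3gL^2\rho^{H+1-t}=3CKgL^2H\rho^H\le\Lambda\rho^H .
\]
Each episode in the statement was charged once, which proves the lemma.
\qed
\end{proof}

To conclude, let $H\in\mathbb{Z}$ be the largest integer such that $\Lambda\rho^H<M/K$. We have $H\le L$, because $\rho^L\ge\gamma^{-2L}\ge M$. We claim that $r_n\le2\eps_H$ on the event of Lemma~\ref{lem:confidence}. If $H\le0$, this follows from $r_n\le\eps_0$. Otherwise, at least $M/K>\Lambda\rho^H$ episodes start with $a(n)$, so by Lemma~\ref{lem:count} one of them has $a^m_{1:H}\in\II_H$. Thus $V(a(n))\ge V(a^m_{1:H})\ge V-2\eps_H$, as claimed.

By maximality of $H$, we have $\gamma^{H+1}=(\rho^{H+1})^{-\alpha}\le(K\Lambda/M)^\alpha$. Using $r_n\le\eps_0$ outside the event, we obtain
\begin{equation}\label{eq:final}
\EE\,r_n\le\frac{2}{1-\gamma}\left(\frac{3CK^2gL^3}{M}\right)^{\alpha}+\frac{4L}{(1-\gamma)M}.
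\end{equation}
Finally, $g$ and $L$ are $O(\log n)$, and the maximality of $M$ gives $1/M=O(\log n/n)$. Hence $\EE\,r_n=O\bigl((\log^5n/n)^\alpha\bigr)$, which proves Theorem~\ref{thm:regret}.
\qed

\section{Conclusion}

The regret bound of \KLOLOP comes from a balance between two quantities. At depth $t$, the number of nodes that can be charged is of order at most $\rho^t$, and each of them absorbs at most about $\rho^{H-t}$ episodes, up to logarithmic factors. Every depth thus contributes $\widetilde O(\rho^H)$ sub-optimal episodes, and the most played action is $2\eps_H$-optimal once their total is below $M/K$. This count is deterministic, so the probability that the confidence bounds fail is paid only once, as an additive term. This is also why the threshold can be lowered without changing the rates.

\newpage
\appendix
\begin{center}
\Large Supplementary Material
\end{center}

\noindent Nothing below is used in the proof of Theorem~\ref{thm:regret}.

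\section{Proof of Proposition \ref{prop:counter}}

\begin{proof}
Let $\gamma=0.8$ and $A=\{\ax,\ay\}$, and let the rewards be deterministic:
\[
\mu(a)=\begin{cases}
0.9&\text{if $a$ starts with }\ax,\\
1&\text{if }a=\ay^t\text{ for some }t\ge2,\\
0&\text{otherwise.}
\end{cases}
\]
This defines an MDP whose states are the finite sequences of actions. We have $V=V(\ax)=3.6$ and $V(\ay^L)=V(\ay)=3.2$. We show that, for large $n$, the only sequence played more than once is $\ay^L$.

Since $U^\mu\le1$, the bound $U_{a_{1:h}}$ is non-increasing in $h$, so the algorithm maximises $B_a=U_a$ over $A^L$. Since $\gamma^{-2}<2$ and $\gamma^{-2L}\ge M$, we have $2^{L-1}\ge M$ for large $n$.

\smallskip\noindent\emph{Sequences starting with $\ax$.}
In this subtree, $U^\mu_b$ is the same strictly decreasing function of $T_b$ at every node $b$. We show by induction over episodes that the counts of two siblings below $\ax$ differ by at most one. Suppose this holds before an episode that starts with $\ax$. Then the smallest count at depth $t$ in the subtree is $\lfloor T_\ax/2^{t-1}\rfloor$, and a path that always moves to a least visited child attains this minimum at every depth. The played sequence maximises $U_a$, so it attains all these minima too, which preserves the balance. In particular, its own count before the episode is $\lfloor T_\ax/2^{L-1}\rfloor=0$. No sequence starting with $\ax$ is therefore played twice.

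\smallskip\noindent\emph{Sequences starting with $\ay$.}
The nodes $\ay^t$ with $t\ge2$ always have $U^\mu=1$. Any sequence $a\ne\ay^L$ starting with $\ay$ has a prefix $\ay^j\ax$ with $1\le j<L$. Once this prefix has been visited, its bound $U^\mu$ is below $1$, and $U_a<U_{\ay^L}$ from then on. Each of these $L-1$ prefixes is thus visited at most once. It remains to show that $T_\ay(M)\ge L+1$, for then $\ay^L$ is played at least twice.

\smallskip\noindent\emph{Number of visits to $\ay$.}
Suppose that $T_\ay(M)\le L$, and let $m$ be the last episode that starts with $\ax$. Before this episode, the node $a^m_{1:t}$ has count at least $\lfloor(M-L-1)/2^{t-1}\rfloor$. By Pinsker's inequality, its bound $U^\mu$ is at most $0.9+o(1)$ for each fixed $t$, as $n\to\infty$. All these bounds are at most $1$ and the weights $\gamma^t$ are summable, so
\[
U_{a^m}(m-1)\le3.6+o(1).
\]
On the other hand, $d(0,q)=-\log(1-q)$ gives $U^\mu_\ay(m-1)\ge1-e^{-f/L}$, and $f/L\to4\log1/\gamma$. Hence
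\[
U_{\ay^L}(m-1)\ge\gamma(1-\gamma^4)+3.2-o(1)=3.67232-o(1).
\]
Both error terms depend on $n$ only. For large $n$, this contradicts the choice of $a^m$ as a maximiser.
\qed
\end{proof}

\begin{remark}[Recommending a whole sequence]
If a sequence of length $L$ is wanted, the rates of Theorem~\ref{thm:regret} hold for $a^m$ with $m$ drawn uniformly from $\{1,\dots,M\}$. Indeed, by \eqref{eq:sandwich}, $a_{1:h}\in\II_h$ implies $V-V(a)\le3\eps_h$. Take $H$ as at the end of Section~\ref{sec:proof}, so that $H\ge1$ for large $n$, and group the episodes by the first depth $h\le H$, if any, at which $a^m_{1:h}\notin\II_h$. On the event of Lemma~\ref{lem:confidence}, Lemma~\ref{lem:count} gives
\[
\frac1M\sum_{m=1}^M\bigl(V-V(a^m)\bigr)\le3\eps_H+\sum_{h=1}^H3\eps_{h-1}\frac{\Lambda\rho^h}{M}\le3(L+1)\eps_{H-1}=\widetilde O(n^{-\alpha}),
\]
because $\eps_{h-1}\rho^h$ increases with $h$ and $\Lambda\rho^H<M$. The complement of the event adds at most $4L\eps_0/M$ to the expectation.
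\end{remark}

\section{Proof of Proposition \ref{prop:other}}

\begin{proof}
After Lemma~\ref{lem:confidence}, Section~\ref{sec:proof} uses the bounds $U^\mu$ only through \eqref{eq:opt} and \eqref{eq:acc}, with $1\le g=O(\log M)$. The probability that they fail enters only the last term of \eqref{eq:final}. Since $\alpha\le1/2$, it suffices to show that this probability is $\widetilde O(M^{-1/2})$.

For \OLOP, take $f=4\log M$ and $g=f+L\log K$, so that $U^\mu_b=\hat\mu_b+\sqrt{f/(2T_b)}$. By Pinsker's inequality, the first line of \eqref{eq:event} still implies $U^\mu_b\ge\mu(b)$ along $a^*$. The rest of the proof of Lemma~\ref{lem:confidence} is unchanged.

For \KLOLOP with $f\ge\frac12\log M$, take $g=f+2\log M+L\log K$. The second line of \eqref{eq:event}, and with it \eqref{eq:acc}, fails with probability at most $2L/M$. For \eqref{eq:opt}, we replace the union bound over $k$ by the deviation inequality of \cite{Garivier2011,Cappe2013}, which is also the one used in \cite{Leurent2019}. It states that the running averages $\hat\mu_k$ of i.i.d.\ variables in $[0,1]$ with mean $\mu$ satisfy, for all $x>1$,
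\[
\PP\bigl(\exists k\le M:\ \hat\mu_k<\mu\ \text{ and }\ k\,d(\hat\mu_k,\mu)\ge x\bigr)\le e\lceil x\log M\rceil e^{-x}.
\]
If $U^\mu_b(m)<\mu(b)$ for some $m$, then this event occurs at the node $b$ with $x=f$, which exceeds $1$ for large $n$. A union bound over the $L$ nodes along $a^*$ shows that \eqref{eq:opt} fails with probability at most $eL\lceil f\log M\rceil e^{-f}=\widetilde O(M^{-1/2})$.
\qed
\end{proof}

\end{document}
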